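# THE SORTED INNOVATIONS OF A SMOOTH OR CONTRACTIVE FIRST-ORDER AUTOREGRESSION ARE NEARLY I.I.D.

Claude

*Autonomous unpublished manuscript*

We arrange the $T$ innovations of a real first-order autoregression in increasing order of the lagged value and couple them, entry by entry, with an i.i.d. sequence. For stationary chains whose transition density is positive and sufficiently regular on the quantile scale, the two sequences (with uniform marginals) differ by at most $T^{-1+\delta}$ in each coordinate once $O(\log T)$ entries are deleted, with probability tending to one. For uniformly contractive recursions with bounded transition densities and finite first moments, they coincide after $O(\log^2T)$ deletions. We also prove two inequalities that need no deletions. For nonexpansive recursions with atomless transitions, the random walk included, the law of the sorted innovations is at most $T$ times the product law. For geometrically mixing chains with a positive transition density that is regular on an interval, every event of probability $o(n^{-2})$ in the corresponding fixed design regression with $n$ observations is negligible for the sorted responses.

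*AMS subject classifications.* Primary 62M05, 62G08; secondary 60F15, 62G30.

*Key words and phrases.* Nonparametric autoregression, nonparametric regression, strong approximation, concomitants, Burrows–Wheeler transform, Fredholm determinant.

## 1. Introduction

Inference in the model

$$X_t=m(X_{t-1})+\varepsilon_t,\qquad t=1,\dots,T,\tag{1.1}$$

with i.i.d. innovations is usually carried out as if the pairs $(X_{t-1},X_t)$ formed a regression sample. To see what this presumes, let $X_{(1)}<\dots<X_{(T)}$ be the ordered values of $X_0,\dots,X_{T-1}$. For any sequence $(\xi_t)$, put $\xi_{[i]}=\xi_t$ if $X_{t-1}=X_{(i)}$. Read from left to right, the scatter plot is

$$X_{[i]}=m(X_{(i)})+\varepsilon_{[i]},\qquad i=1,\dots,T.\tag{1.2}$$

In a regression with exogenous design, the $\varepsilon_{[i]}$ would be i.i.d.; see Bhattacharya (1974). In (1.1) they are not, because the innovations determine the order in which they are listed. We ask how far this sequence is from an i.i.d. one.

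Existing answers concern sums of innovations. Koul and Stute (1999) proved weak convergence of their partial sum process. Neumann and Kreiss (1998) coupled the sum over an interval containing about $n$ design points with its regression counterpart, with error $n^{1/4}\log T+T^\delta$, and thereby justified the wild bootstrap. Grama and Neumann (2006) used such a coupling for the scores to obtain asymptotic equivalence of experiments. Simultaneous inference for smoothers was developed further by Liu and Wu (2010) and by Cattaneo, Masini and Underwood (2022). None of these results describes the individual entries of the sorted sequence.

We show that the sequence itself is essentially i.i.d. For chains with a regular positive transition density, it suffices to delete $O(\log T)$ entries and to move each of the others, on the uniform scale, by at most $T^{-1+\delta}$ (Theorem 2.1). The total change is $O(T^\delta)$. The slope of $m$ may be arbitrarily large, but the tail behavior of the chain is restricted. For contractive recursions with bounded transition densities and finite first moments, $O(\log^2T)$ deletions suffice and no value is changed (Theorem 2.2). One coupling then serves for linear and nonlinear statistics at all bandwidths. Under their own assumptions, Theorems 3.1 and 3.2 transfer probability bounds from regression for completely arbitrary events.

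Our starting point is that sorting can almost be undone. This is the idea of the transform of Burrows and Wheeler (1994) and of the bijection of Gessel and Reutenauer (1993) between words and multisets of necklaces. Effros, Visweswariah, Kulkarni and Verdú (2002) used it to compare transformed finite-alphabet sources with piecewise i.i.d. ones in normalized relative entropy. Assaf, Forman and Pitman (2015) showed that a walk can be recovered from its increments, sorted by position, and one additional index. Proposition 2.1 and Theorem 3.1 carry these ideas over to nonlinear recursions. Without contraction that argument breaks down. For Theorem 2.1 we restore invertibility by smoothing the design over slightly more than one spacing, and show that the resulting Jacobian cancels a normalizing constant. A different comparison, between the unordered states of a chain and an i.i.d. sample, was made by de Bernardini, Gallesco and Popov (2018). It does not apply to the overlapping pairs $(X_{t-1},X_t)$.

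Section 2 contains the couplings. Section 3 gives their statistical consequences, the two inequalities, and some limits of the approximation. The proofs are collected in Section 4.

## 2. Approximation of the sorted innovations by independent errors

We measure closeness as follows.

**DEFINITION 2.1.** Two vectors in $\mathbb R^T$ are *$(N,r)$-close* if one can delete the same number of entries, at most $N$, from each of them so that the remaining vectors differ by at most $r$ in every coordinate.

The order of the remaining entries is kept. This is what distinguishes the notion from a matching of two point clouds.

### 2.1. Chains with a regular transition density

Let $(X_t)$ be a stationary Markov chain with continuous marginal distribution function $F$. Put $V_t=F(X_t)$. We assume:

**(A1)** The chain $(V_t)$ has a transition density $p(u,v)>0$. The functions $p$, $\partial_up$ and $\partial_u^2p$ are continuous on $[0,1]\times(0,1)$, and
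$$\bar p(v)=\sup_u\{p+|\partial_u\log p|+|\partial_u^2\log p|\}(u,v)$$
satisfies $\int_0^1\bar p^{\,k}<\infty$ for all $k$.

Let $\Gamma(u,v)=\int_0^vp(u,s)\,ds$. The function $\kappa=-\partial_u\Gamma/p$ is the slope of the conditional quantile curves. We assume:

**(A2)** $\kappa$ is Hölder continuous on $[0,1]\times(0,1)$, with some positive exponent.

The innovations $U_t=\Gamma(V_{t-1},V_t)$ are i.i.d. and uniform on $(0,1)$. In model (1.1), $U_t=F_\varepsilon(\varepsilon_t)$, where $F_\varepsilon$ is the distribution function of $\varepsilon_t$.

**REMARK 1.** Both assumptions hold for every chain on a compact interval with a positive $C^2$ transition density. They also hold in (1.1) if the innovations are Gaussian, $m\in C^2$, and $m'$ has compact support. Indeed, $\mu=m\circ F^{-1}$ is then in $C^2[0,1]$. With $y=F^{-1}(v)$, we have $\bar p(v)\le e^{C(1+|y|)}$ and $\kappa(u,v)=\mu'(u)F'(y)$. The derivative of $F'(y)$ with respect to $v$ is $O(1+|y|)$ and hence square integrable.

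**THEOREM 2.1.** *Assume* (A1) *and* (A2). *There is a constant $C$ with the following property. For every $\delta>0$ one can construct, on an extension of the probability space, i.i.d. uniform variables $\eta_1,\dots,\eta_T$ such that*

$$P\Big((U_{[1]},\dots,U_{[T]})\text{ and }(\eta_1,\dots,\eta_T)\text{ are }(C\log T,\;T^{-1+\delta})\text{-close}\Big)\to1.$$

### 2.2. Contractive recursions

The next results need neither stationarity nor differentiability, and they allow an unbounded autoregression function. We assume:

**(A3)** $X_t=g(X_{t-1},\varepsilon_t)$, where $g$ is measurable and the $\varepsilon_t$ are i.i.d. and independent of $X_0$. For all $x,x',e$,
$$|g(x,e)-g(x',e)|\le\rho|x-x'|.$$
For every $x$, the law of $g(x,\varepsilon_1)$ has no atoms.

If the time axis is closed up into random cycles, the sorted innovations are exactly independent.

**PROPOSITION 2.1.** *Assume* (A3) *with $\rho<1$. Let $\tau$ be a uniform random permutation of $\{1,\dots,T\}$, independent of the innovations, and let $X^\circ$ be the unique solution of*
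$$X^\circ_{\tau(t)}=g(X^\circ_t,\varepsilon_t),\qquad t=1,\dots,T.$$
*Then the $\varepsilon_t$, listed in increasing order of $X_t^\circ$, are i.i.d. with the law of $\varepsilon_1$.*

A uniform permutation has about $\log T$ cycles, and the effect of closing a cycle dies out geometrically. This leads to the following result.

**THEOREM 2.2.** *Assume* (A3) *with $\rho<1$. Suppose that $g(x,\varepsilon_1)$ has a density bounded by $K$ for every $x$, and that $E|X_0|+E|g(0,\varepsilon_1)|\le K$. Then, on an extension of the probability space, there is a rearrangement $\eta_1,\dots,\eta_T$ of the innovations which is i.i.d. and satisfies, for all $\lambda>0$ and $T\ge2$,*

$$P\Big((\varepsilon_{[i]})\text{ and }(\eta_i)\text{ are }\Big(\frac{C\log^2T}{1-\rho},\,0\Big)\text{-close}\Big)\ge1-CT^{-\lambda}.$$

*The constant $C$ depends only on $K$ and $\lambda$.*

## 3. Regression-type inference

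### 3.1. Smoothers and test statistics

Write $TV(f)$ for the total variation of a function, and $TV(w)=|w_T|+\sum_{i<T}|w_{i+1}-w_i|$ for a vector of weights. As an example of a nonlinear statistic we take

$$Q_k(a)=(Tk)^{-1/2}\sum_{0<j-i\le k}(a_i-\tfrac12)(a_j-\tfrac12).$$

Applied to $(U_{[i]})$, this is an $L_2$-type nearest neighbor statistic for testing a given transition law.

**COROLLARY 3.1.** (i) *Assume* (A1) *and* (A2), *and let $\delta>0$. There are i.i.d. uniform $\eta_i$ such that, with probability tending to one,*

$$\Big|\sum_iw_i\{f(U_{[i]})-f(\eta_i)\}\Big|\le T^\delta\,TV(w)\,TV(f),\qquad |Q_k(U_{[\cdot]})-Q_k(\eta)|\le T^\delta\sqrt{k/T},$$

*simultaneously for all $w\in\mathbb R^T$, all $f$ of bounded variation on $[0,1]$, and all $1\le k<T$.*

(ii) *In the setting of Theorem* 2.2, *with probability at least $1-CT^{-\lambda}$ and simultaneously for all $w$,*

$$\Big|\sum_iw_i(\varepsilon_{[i]}-\eta_i)\Big|\le\frac{C\log^2T}{1-\rho}\,TV(w)\max_t|\varepsilon_t|.$$

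Consider the Gaussian model of Remark 1 and the nearest neighbor smoother

$$\hat m_h(u)=(Th)^{-1}\sum_iK_0\Big(\frac{u-i/T}{h}\Big)X_{[i]},$$

where $K_0$ is a kernel of bounded variation. Take for $f$ the quantile function of $\varepsilon_1$, truncated at $\pm\log T$. The stochastic part of $\hat m_h$ then differs from that in an equidistant regression with i.i.d. errors by $O_P(T^\delta/(Th))$, uniformly in $u$ and $h$. For comparison, Neumann and Kreiss (1998) obtain $(Th)^{-3/4}\log T$ for local polynomial estimators, under weaker assumptions on the chain. The error for $Q_k$ vanishes over the whole range $1\le k\le T^{1-3\delta}$, down to a single neighbor.

### 3.2. Transfer of probability bounds

Some procedures are sensitive to a single deletion, since it shifts all later indices. Thresholding in a fixed basis of $\mathbb R^T$ is an example. The following results apply to them as well.

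**THEOREM 3.1.** *Assume* (A3) *with $\rho\le1$. For every $T$ and every Borel set $B\subset\mathbb R^T$,*

$$P\big((\varepsilon_{[1]},\dots,\varepsilon_{[T]})\in B\big)\le T\,P\big((\varepsilon_1,\dots,\varepsilon_T)\in B\big).$$

Thus every regression bound that holds on an event for the errors, simultaneously for all mean vectors, holds in (1.2) with its exceptional probability multiplied by $T$.

For instance, let $m$ be 1-Lipschitz and $\varepsilon_t\sim N(0,\sigma^2)$. Put $\theta=(m(X_{(i)}))_i$. Let $\hat\theta$ be obtained by soft thresholding $(X_{[i]})_i$ in any fixed orthonormal basis $(\phi_j)$ at the level $z=\sigma\{2\log(T^2/\alpha)\}^{1/2}$. By Theorem 3.1, all noise coefficients are at most $z$ in modulus with probability at least $1-\alpha$. On that event

$$\|\hat\theta-\theta\|^2\le\sum_j\min\{\langle\theta,\phi_j\rangle^2,4z^2\}.$$

This oracle inequality of the type of Donoho and Johnstone (1994) holds for every sample size, also at a unit root.

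For general mixing chains we compare the responses directly with a regression on a nonrandom design. Fix a compact interval $I$ of positive length, and let $F_I$ be the distribution function of $X_0$ given $X_0\in I$. We assume:

**(A4)** $(X_t)$ is a stationary, geometrically $\beta$-mixing Markov chain with a positive transition density $p_X$. The function $\ell(u,y)=\log p_X(F_I^{-1}(u),y)$ is $C^2$ in $u\in[0,1]$. With $\bar\ell(y)=\sup_u(|\partial_u\ell|+|\partial_u^2\ell|)$,
$$\int(1+\bar\ell(y))^4\sup_{x\in I}p_X(x,y)\,dy<\infty.$$

This covers stationary, geometrically mixing models $X_t=m(X_{t-1})+\sigma(X_{t-1})e_t$ with Gaussian $e_t$ and $\inf\sigma>0$, provided that $m$ and $\sigma$ are $C^2$ on $I$.

Let $N_I$ be the number of $t\le T$ with $X_{t-1}\in I$. Let $Y\in\mathbb R^{N_I}$ list the corresponding $X_t$ in increasing order of $X_{t-1}$. Denote by $P_n$ the law of $n$ independent responses with densities $p_X(z_{i,n},\cdot)$, where $z_{i,n}=F_I^{-1}(i/n)$.

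**THEOREM 3.2.** *Assume* (A4). *If $B_n\subset\mathbb R^n$ are Borel sets with $P_n(B_n)=o(n^{-2})$, then $P(Y\in B_{N_I})\to0$.*

Hence any procedure for this fixed design regression may be applied to the sorted responses without change. Each guarantee that fails with probability $o(n^{-2})$ in the regression model holds in the autoregression with probability tending to one.

### 3.3. Some further remarks

*Exact independence fails.* The total variation distance between $(\varepsilon_{[i]})$ and an i.i.d. sequence does not tend to zero, even for $m=0$ and continuous innovations. To see this, let $r_i$ be the rank of $\varepsilon_{[i]}$. If $X_{(i)}\ne X_0$, the rank of $X_{(i)}$ among $X_1,\dots,X_T$ is
$$i+1(X_T<X_{(i)})-1(X_0<X_{(i)}),$$
and $r_i$ cannot equal this number. So in at least one third of the index range, $r_i-i$ omits one of the values $-1,0,1$. For a uniform permutation the nine corresponding counts are asymptotically independent Poisson variables with mean $1/3$. All of them are positive with a positive limiting probability.

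*The unit root.* For the Gaussian random walk, concavity of $\min(\cdot,x)$ gives
$$\sum_t\varepsilon_t1(X_{t-1}\le x)\ge\min(X_T,x)-\min(X_0,x).$$
All partial sums of $(\varepsilon_{[i]})$ are therefore at least $\min(0,\sum_t\varepsilon_t)$. An i.i.d. sequence violates this bound by an amount of order $\sqrt T$, so no coupling with polylogarithmically many deletions exists at $\rho=1$.

The same example shows that the factor $T$ in Theorem 3.1 is sharp. Let $B$ be the event that the total sum lies in $(0,a)$ and all partial sums are nonnegative. Given that the total is zero, exactly one cyclic shift has nonnegative partial sums. Hence the ratio of the two probabilities tends to $T$ as $a\downarrow0$.

*Scope.* We treat one lag only. The sequence $(\eta_i)$ is not independent of the design values $X_{(i)}$, so the regression in Section 2 is one on the scale of ranks. We do not know whether the numbers of deletions are optimal, or whether Theorem 2.1 holds under geometric mixing alone.

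## 4. Proofs

Throughout, $C$ is a finite constant and $\nu$ a positive exponent; both may change from line to line. An event is *overwhelming* if its probability is $1-O(T^{-\lambda})$ for every $\lambda$. The symbol $\|\cdot\|$ denotes the spectral norm, or the operator norm on $L^2(0,1)$.

### Proof of Theorem 2.1

**(i) General idea.** For $y\in(0,1)^T$, let $x_1\le\dots\le x_T$ be the ordered coordinates of $y$. Consider the probability density

$$\pi_T(y)=Z_T^{-1}\prod_{i=1}^Tp(x_i,y_i).\tag{4.1}$$

We first show that, under $\pi_T$, the pairs $(x_i,y_i)$ can be made to agree with the pairs $(V_{t-1},V_t)$ with $O(\log T)$ exceptions. We then replace $x_i$ by a smoothed version $\tilde x_i$ and study

$$\Psi(y)=\big(\Gamma(\tilde x_i,y_i)\big)_{i\le T}.$$

This map turns out to be injective on a set of probability tending to one, and its Jacobian is $(1+o_P(1))\pi_T(y)$. It follows that $\Psi(y)$ is asymptotically uniform in total variation.

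We record some consequences of (A1). By Hölder's inequality, for every $\epsilon>0$ and every interval $J$,

$$P(V_t\in J\mid V_{t-1})\le C_\epsilon|J|^{1-\epsilon}.\tag{4.2}$$

The kernel $M(v,u)=-\partial_u\Gamma(u,v)=\kappa(u,v)p(u,v)$ is Lipschitz in $u$ and Hölder in $v$, and it vanishes at $v=0$ and $v=1$. Put $\mathcal MH(v)=\int M(v,u)H(u)\,du$.

Since $\inf_up(u,v)>0$, we can write
$$p(u,v)=\alpha p_0(v)+(1-\alpha)p_1(u,v)$$
with $0<\alpha<1$ and probability densities $p_0$ and $p_1(u,\cdot)$. As in the splitting technique of Nummelin (1978), we generate the chain from $V_0$ and i.i.d. inputs $\omega_t$. With probability $\alpha$, the input $\omega_t$ is a *regeneration*, and it produces $V_t\sim p_0$ without regard to $V_{t-1}$. In particular the chain is geometrically $\beta$-mixing. Let $\mathcal F_t=\sigma(V_0,\omega_1,\dots,\omega_t)$.

**(ii) Closing the path into cycles.** Define

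$$\theta_l=\int p(u_1,u_2)\cdots p(u_{l-1},u_l)\,p(u_l,u_1)\,du>0.$$

Insert the decomposition of $p$ in each factor. The terms containing $p_0$ at least once have total integral $1-(1-\alpha)^l$. The remaining term has integral at most $(1-\alpha)^{l-1}\int\bar p$. Thus $|\theta_l-1|\le C(1-\alpha)^l$, and

$$\chi(z)=\exp\Big\{\sum_l(\theta_l-1)z^l/l\Big\}$$

is analytic in a disc of radius greater than one.

Write $y_i=x_{\tau(i)}$ with a permutation $\tau$, and symmetrize in $x$. This gives

$$Z_T=\frac1{T!}\sum_\tau\ \prod_{\text{cycles }c\text{ of }\tau}\theta_{|c|}.$$

It also shows how to sample from (4.1):

1. Draw $\tau$ with probability proportional to $\prod_c\theta_{|c|}$.
2. Fill the cycles independently, each with the density $\theta_l^{-1}p(u_1,u_2)\cdots p(u_l,u_1)$.
3. List the successors in increasing order of their predecessors.

By the cycle index formula, $Z_T$ is the coefficient of $z^T$ in $\chi(z)/(1-z)$. If $n(\tau)$ is the number of cycles, then $Z_TE2^{n(\tau)}$ is the coefficient of $z^T$ in $\chi(z)^2/(1-z)^2$. Therefore

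$$Z_T\to\chi(1),\qquad E2^{n(\tau)}=O(T).\tag{4.3}$$

Draw $\tau$ independently of the chain, and cut $\{1,\dots,T\}$ into consecutive blocks whose lengths are its cycle lengths. If a block of length $l$ contains a regeneration, start there and run the recursion once around the block, using the inputs of that block. This produces a cycle whose subprobability density is the sum of the terms containing $p_0$. After the first regeneration, its pairs are the pairs $(V_{t-1},V_t)$ of the block.

Keep this cycle with probability $\min(1,1/\theta_l)$. The resulting subprobability density is below the required cycle density. In all other cases, draw the cycle from the normalized difference.

The number of pairs lost in a block exceeds $j$ with probability at most $C(1-\alpha)^j$, uniformly in $l$. Given $\tau$, these numbers are independent, and so are the cycles. For a small $a>0$, their sum $N$ thus satisfies $Ee^{aN}\le E2^{n(\tau)}=O(T)$. We have constructed $y\sim\pi_T$ such that, with probability tending to one,

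$$\{(x_i,y_i)\}_{i\le T}\ \text{ and }\ \{(V_{t-1},V_t)\}_{t\le T}\ \text{ differ in at most }C\log T\text{ pairs.}\tag{4.4}$$

On this event, $(U_{[i]})$ and $(\Gamma(x_i,y_i))$ are $(C\log T,0)$-close.

**(iii) The normalizing constant.** We use standard facts on trace class operators, including Lidskii's theorem and the continuity of the Fredholm determinant in trace norm; see Simon (2005), Chapter 3. On $L^2(0,1)$, define the Hilbert–Schmidt operators

$$\mathcal Ih(v)=\int_0^vh,\qquad \mathcal Dh(v)=-\int\partial_up(u,v)h(u)\,du,\qquad \mathcal Ph(v)=\int p(u,v)h(u)\,du.$$

Then $\mathcal M=\mathcal{ID}$ is of trace class. Integration by parts gives
$$\mathcal{DI}h=\mathcal Ph-p(1,\cdot)\int h.$$
So $\mathcal{DI}$ maps into the space $L_0^2$ of centered functions and agrees with $\mathcal P$ on it. Also $\mathcal P1=1$. For $l\ge2$ it follows that
$$\operatorname{tr}\mathcal M^l=\operatorname{tr}(\mathcal{DI})^l=\operatorname{tr}\mathcal P^l-1=\theta_l-1.$$
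For $l=1$, we have directly $\operatorname{tr}(\mathcal{DI})=-\iint_{v<u}\partial_up(u,v)\,du\,dv=\theta_1-1$.

For centered $h$, we have $\|\mathcal Ph\|_1\le(1-\alpha)\|h\|_1$. Hence all eigenvalues of $\mathcal M$ have modulus at most $1-\alpha$. Together with (4.3), this yields

$$\det(\mathrm{Id}-\mathcal M)=1/\chi(1),\qquad Z_T\det(\mathrm{Id}-\mathcal M)\to1.\tag{4.5}$$

Since $M$ is continuous, $\mathcal M$ is compact on each $L^q$ and has the same nonzero eigenvalues there. Thus $\mathrm{Id}-\mathcal M$ is invertible on $L^q$ for $2\le q<\infty$.

**(iv) The smoothed design and regular samples.** Fix $\gamma=\min(\delta/7,1/100)$. Let $b$ be the power of two with $T^{-1+10\gamma}/2<b\le T^{-1+10\gamma}$. For dyadic $w$, let $I_{w,k}$ be the dyadic cells of length $w$, and let $\Pi_w$ denote averaging over these cells. Write $I_k=I_{b,k}$.

Take as knots the points $0$, $1$ and the midpoints of the $I_k$. Let $\psi_k$ be the piecewise linear function that equals one at the $k$th midpoint and zero at all other knots. Put

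$$Sh=\sum_k\Big(b^{-1}\int_{I_k}h\Big)\psi_k.$$

Since $\sum_k\psi_k\le1$ and $\int\psi_k\le b$, the operator $S$ has norm at most one on every $L^q$. With $F_y$ the empirical distribution function of $y$, define

$$G_y=\mathrm{id}+S(F_y-\mathrm{id}),\qquad \tilde x_i=G_y^{-1}(i/T),\qquad d_y(u)=u-G_y^{-1}(F_y(u)).$$

The function $G_y$ is continuous and nondecreasing, and $G_y^{-1}$ is its generalized inverse. Further, let

$$W_wh=\sum_k1_{I_{w,k}}\,\frac1{Tw}\sum_{i:\,y_i\in I_{w,k}}\kappa(x_i,y_i)\,(\Pi_wh)(x_i).$$

We call $y$ *regular* if its coordinates are distinct and

$$\big|\#\{i:y_i\in J\}-T|J|\big|\le T^{\gamma/4}\big(1+\sqrt{T|J|}\big)\quad\text{for all intervals }J\subset[0,1],\tag{4.6}$$

$$\|W_w-\mathcal M\|\le1/\log T\quad\text{for all dyadic }w\in[T^{-1+\gamma},T^{-1/4}].\tag{4.7}$$

Condition (4.6) implies $\|G_y-F_y\|_\infty\le CT^{\gamma/4}\sqrt{b/T}$. It also implies, for large $T$,

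$$G_y'=1+O(T^{-4\gamma}),\qquad \max_i|x_i-\tilde x_i|\le\|d_y\|_\infty\le T^{-1+6\gamma},\tag{4.8}$$

$$|(G_y-\mathrm{id})(u)-(G_y-\mathrm{id})(u')|\le CT^{\gamma/4}\sqrt{|u-u'|/T}.\tag{4.9}$$

For $|u-u'|<b$, (4.9) follows from $|G_y'-1|\le CT^{\gamma/4}(Tb)^{-1/2}$.

We claim that $y$ is regular with probability tending to one. Lemma 2.1(i) of Neumann and Kreiss (1998) bounds a sum of centered, geometrically $\beta$-mixing variables with $|\xi_t|\le1$ by
$$C_\lambda\Big\{\Big(\sum_t\operatorname{var}\xi_t\Big)^{1/2}\log T+\log^2T\Big\}$$
with probability $1-O(T^{-\lambda})$. Apply it to the intervals with endpoints in $T^{-1}\mathbb Z$, and use monotonicity. Then (4.6), even with half its right-hand side, is overwhelming for $V_0,\dots,V_{T-1}$ and for $V_1,\dots,V_T$. By (4.4), it holds for $y$ with probability tending to one.

For (4.7), let $a_t$ be the vector with entries $\kappa(V_{t-1},V_t)1(V_t\in I_{w,k})$. Let $\phi(u)$ be the vector of cell indicators or, if $w=b$, possibly the vector $\psi(u)=(\psi_k(u))_k$. Put

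$$E_t=\frac1{Tw}\sum_{s\le t}\{a_s-E(a_s\mid\mathcal F_{s-1})\}\,\phi(V_{s-1})^\top.\tag{4.10}$$

We use the matrix Freedman inequality of Tropp (2011). For a martingale of $n\times n$ matrices with increments of norm at most $R$, the probability that its norm ever reaches $z$, while both predictable quadratic variations have norm at most $\sigma^2$, is at most
$$2n\exp\{-z^2/(2\sigma^2+2Rz/3)\}.$$

Here $R=C/(Tw)$. The two quadratic variations are bounded by $C(Tw)^{-2}$ times
$$\sum_t\phi(V_{t-1})\phi(V_{t-1})^\top\qquad\text{and}\qquad\sum_t\operatorname{diag}\{P(V_t\in I_{w,k}\mid\mathcal F_{t-1})\}_k,$$
respectively. By (4.6) and (4.2), we may take $\sigma^2=CT^{\gamma/4}/(Tw)$. Consequently the event

$$\max_{t\le T}\|E_t\|\le T^{-\gamma/4}\tag{4.11}$$

is overwhelming, simultaneously for the values of $w$ in (4.7).

The $k$th entry of $E(a_t\mid\mathcal F_{t-1})$ is $\int_{I_{w,k}}M(v,V_{t-1})\,dv$. By (4.6) and the Hölder continuity of $M$, the compensator in (4.10), formed with cell indicators, is an integral operator with kernel $M+O(T^{-\nu})$. The exceptional pairs in (4.4) contribute at most $C\log T/(Tw)$ in norm. This proves (4.7).

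**(v) Injectivity.** We show that, for large $T$, the map $\Psi$ is injective on the regular set. All $o(\cdot)$ terms in this step are deterministic and uniform.

Let $y$ and $y^*$ be regular with $\Psi(y)=\Psi(y^*)$. Put

$$H_0=F_{y^*}-F_y,\qquad H=G_{y^*}-G_y=SH_0,\qquad D=\|H\|_\infty\le CT^{-1/2+\gamma/4}.$$

From $G_{y^*}(\tilde x_i^*)=G_y(\tilde x_i)$ and (4.8), we get $\tilde x_i^*-\tilde x_i=-(1+o(1))H(\tilde x_i)$. The points $(\tilde x_i,y_i)$ and $(\tilde x_i^*,y_i^*)$ lie on the same level curve of $\Gamma$, whose slope is $\kappa$. Hence

$$y_i^*-y_i=-\{\kappa(x_i,y_i)+o(1)\}H(\tilde x_i).\tag{4.12}$$

It suffices to show that $D=0$. Suppose that $D>0$, and let $q=1/\gamma$. The function $H$ has Lipschitz constant at most $4D/b$, so

$$\|H\|_q\ge C^{-1}Db^{1/q}\ge C^{-1}DT^{-\gamma}.\tag{4.13}$$

We now choose a scale that is much larger than the displacements (4.12), but on which $H$ is nearly constant. Put $D'=\max(D,T^{-1+5\gamma})$, and let $w$ be dyadic with $D'T^{2\gamma}\le w<2D'T^{2\gamma}$. This $w$ is in the range of (4.7).

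If $D\le T^{-1+5\gamma}$, the oscillation of $H$ over any interval of length $3w$ is at most $CDw/b\le CDT^{-3\gamma}$. Otherwise, by (4.9), it is at most $CT^{\gamma/4}\sqrt{w/T}\le CDT^{-5\gamma/4}$. In both cases it is $o(\|H\|_q)$, by (4.13). Since $|x_i-\tilde x_i|\le w$, we obtain

$$H(\tilde x_i)=(\Pi_wH)(x_i)+o(\|H\|_q).\tag{4.14}$$

The contribution of the $i$th point to $T\int_{I_{w,k}}H_0$ is $-(y_i^*-y_i)1(y_i\in I_{w,k})$, unless $y_i$ is within $CD$ of an endpoint of the cell. By (4.6) there are at most $CTD'$ such points, and each causes an error of at most $CD$. So, on $I_{w,k}$,

$$\Pi_wH_0=-\frac1{Tw}\sum_{i:\,y_i\in I_{w,k}}(y_i^*-y_i)+O(DT^{-2\gamma}).\tag{4.15}$$

By (4.6), the matrix with entries $(Tw)^{-1}\#\{i:y_i\in I_{w,k},\,x_i\in I_{w,l}\}$ has row and column sums at most two. It therefore has norm at most two on step functions in $L^q$ and in $L^\infty$. Inserting (4.12) and (4.14) into (4.15) gives

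$$\|\Pi_wH_0-W_wH\|_q=o(\|H\|_q).$$

The operator $W_w-\mathcal M$ is bounded on $L^\infty$ and has norm $o(1)$ on $L^2$. By the Riesz–Thorin theorem, it has norm $o(1)$ on $L^q$. Thus

$$\|\Pi_wH_0-\mathcal MH\|_q=o(\|H\|_q).$$

There are two cases.

- If $w\le b$, then $H=S\Pi_wH_0$. Moreover $S\mathcal M\to\mathcal M$ in operator norm on $L^q$, because $M$ is continuous and vanishes at $v=0,1$.
- If $w>b$, then $\Pi_wH_0$ on a cell is the mean of the values of $H$ at the midpoints of its subcells. It differs from $H$ by at most the oscillation bounded above.

In both cases $\|(\mathrm{Id}-\mathcal M)H\|_q=o(\|H\|_q)$. For large $T$ this contradicts the invertibility shown in (iii). Hence $D=0$ and $y=y^*$.

**(vi) The Jacobian.** The map $\Psi$ is Lipschitz near each regular point. At almost every regular point,

$$\frac{\partial\tilde x_i}{\partial y_j}=\sum_l\frac{\psi_l(\tilde x_i)}{G_y'(\tilde x_i)}\,\frac{1(y_j\in I_l)}{Tb},\qquad
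\frac{\partial\Psi_i}{\partial y_j}=p(\tilde x_i,y_i)\Big\{1(i=j)-\kappa(\tilde x_i,y_i)\frac{\partial\tilde x_i}{\partial y_j}\Big\}.$$

By Sylvester's determinant identity,

$$\det\Psi'(y)=\det(\mathrm{Id}-A)\prod_ip(\tilde x_i,y_i),\qquad
A_{kl}=\frac1{Tb}\sum_{i:\,y_i\in I_k}\frac{\kappa(\tilde x_i,y_i)\psi_l(\tilde x_i)}{G_y'(\tilde x_i)}.\tag{4.16}$$

We claim that

$$\det(\mathrm{Id}-A)\to\det(\mathrm{Id}-\mathcal M)\quad\text{in probability.}\tag{4.17}$$

We use the following matrices:

- $E_t$ is the martingale (4.10) with $w=b$ and $\phi=\psi$.
- $\bar A$ is the matrix of $\Pi_b\mathcal MS$ on step functions.
- $B_{kl}=(Tb)^{-1}\#\{t:V_t\in I_k,\ V_{t-1}\in I_{l-2}\cup\dots\cup I_{l+2}\}$.
- $B^+_{kl}=B_{kl}+b$.

With probability tending to one, $B$ has row and column sums at most ten, and

$$A=\bar A+E_T+\Delta+R,\qquad |\Delta_{kl}|\le T^{-\nu}B^+_{kl},\qquad |(E_T)_{kl}|\le CB^+_{kl}.\tag{4.18}$$

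Here $R$ collects the exceptional pairs of (4.4). It is a sum of $O(\log T)$ matrices of rank one and norm $O(1/(Tb))$, so its trace norm tends to zero.

The matrix $\Delta$ collects two errors. The first comes from replacing $\tilde x_i$ by $x_i$ and $G_y'$ by one in the common pairs. It is at most $T^{-\nu}B_{kl}$, by (4.8) and (A2). The second is the difference between the compensator and $\bar A$. Its $(k,l)$ entry is the integral of
$$u\mapsto\psi_l(u)\,b^{-1}\int_{I_k}M(v,u)\,dv$$
against the centered empirical measure of $V_0,\dots,V_{T-1}$. This function has bounded variation and a support of length at most $2b$. By (4.6), the integral is $O(bT^{-4\gamma})$.

We first show that $\det(\mathrm{Id}-E_T)\to1$. The increments of $E_t$ have rank one, so
$$\det(\mathrm{Id}-E_t)=(1-\zeta_t)\det(\mathrm{Id}-E_{t-1}),$$
where
$$\zeta_t=(Tb)^{-1}\psi(V_{t-1})^\top(\mathrm{Id}-E_{t-1})^{-1}\{a_t-E(a_t\mid\mathcal F_{t-1})\}.$$
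Stop when $\|E_t\|$ first exceeds $1/2$; by (4.11) this happens with negligible probability. The $\zeta_t$ are then martingale differences with $|\zeta_t|\le C/(Tb)$. By (4.2),
$$\sum_tE\zeta_t^2\le CTb^{1-\gamma}/(Tb)^2\to0.$$
Thus $\sum_t\log(1-\zeta_t)\to0$ in probability.

Next we show that $\operatorname{tr}B^k=O_P(T^\epsilon)$ for every fixed $k$ and every $\epsilon>0$. Let $B_t$ be formed from the first $t$ pairs. Then $B_t=B_{t-1}+(Tb)^{-1}e_tn_t^\top$, where $e_t$ indicates the cell of $V_t$ and $n_t$ indicates at most five cells around $V_{t-1}$. The increment of $\operatorname{tr}B_t^k$ is a sum of fewer than $2^k$ nonempty products of the numbers

$$\beta_{t,j}=(Tb)^{-1}n_t^\top B_{t-1}^je_t,\qquad 0\le j<k.$$

As long as the row sums of $B_{t-1}$ are at most ten, the vector $n_t^\top B_{t-1}^j$ has bounded $\ell_1$-norm. Hence $\beta_{t,j}\le1$, and $E(\beta_{t,j}\mid\mathcal F_{t-1})\le CT^{\epsilon-1}$ by (4.2). Summing over $t$ proves the bound. It extends to $\operatorname{tr}(B^+)^k$, because $B^+-B$ has trace norm one.

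Now $E_T$ and $\Delta$ both have norm $O(T^{-\nu})$, and

$$\log\frac{\det(\mathrm{Id}-E_T-\Delta)}{\det(\mathrm{Id}-E_T)}=-\sum_{k\ge1}\frac1k\big\{\operatorname{tr}(E_T+\Delta)^k-\operatorname{tr}E_T^k\big\}.$$

The dimension is at most $T$, so the terms with $k>2/\nu$ have sum $o(1)$. By (4.18), each of the finitely many other terms is at most $CT^{-\nu}\operatorname{tr}(B^+)^k=o_P(1)$. Therefore $\det(\mathrm{Id}-E_T-\Delta)\to1$ in probability.

Finally,
$$\det(\mathrm{Id}-A)=\det(\mathrm{Id}-E_T-\Delta)\,\det\big\{\mathrm{Id}-(\mathrm{Id}-E_T-\Delta)^{-1}(\bar A+R)\big\}.$$
Both $\Pi_b$ and the adjoint of $S$ converge strongly to the identity. Since $\mathcal M$ is of trace class, $\Pi_b\mathcal MS\to\mathcal M$ in trace norm. Hence $(\mathrm{Id}-E_T-\Delta)^{-1}(\bar A+R)\to\mathcal M$ in trace norm, in probability. This proves (4.17).

**(vii) The effect of smoothing on the likelihood.** We claim that

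$$\Lambda=\sum_i\log\frac{p(x_i,y_i)}{p(\tilde x_i,y_i)}\to0\quad\text{in probability.}\tag{4.19}$$

Each point of a cycle has a density at most $C\bar p$. By (A1), it is therefore overwhelming that all $\bar p(y_i)$ and all $\bar p(V_t)$ are at most $T^\gamma$.

Let $s=\partial_u\log p$. For a collection of $T$ pairs $(u_j,v_j)$, put
$$\Sigma=\sum_js(u_j,v_j)\,d(u_j),$$
where $d$ is the function $d_y$ computed from the first coordinates. By Taylor's formula and (4.8), $\Lambda$ equals the value of $\Sigma$ for the pairs $(x_i,y_i)$, up to an error $O_P(T^{1+\gamma}b^2)=o_P(1)$.

The function $d$ depends on the sample only locally. Suppose that two samples of size $T$ satisfy (4.6), and that $u$ is at distance more than $4b$ from all points in which they differ. Their empirical distribution functions differ by a constant within distance $4b$ of $u$. This constant is zero if that neighborhood contains $0$ or $1$. The two functions $G$ then differ by the same constant within distance $b$ of $u$. By (4.8), the two values of $d(u)$ coincide.

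Now consider two collections of pairs whose first coordinates satisfy (4.6) and whose second coordinates satisfy $\bar p(v_j)\le T^\gamma$. If they differ in at most $\log^2T$ pairs, then at most $CTb\log^2T$ summands of $\Sigma$ are affected, each by at most $2T^\gamma b$. So $\Sigma$ changes by at most

$$CT^{1+\gamma}b^2\log^2T\le T^{-3/4}.\tag{4.20}$$

By (4.4), it is thus enough to treat $\Sigma$ for the pairs $(V_{t-1},V_t)$.

Replace one of the inputs $V_0,\omega_1,\dots,\omega_T$ by an independent copy. The two paths merge at the next regeneration, so (4.20) applies on an overwhelming event. Outside this event we use $|\Sigma|\le\sum_t\bar p(V_t)$ and the Cauchy–Schwarz inequality. The Efron–Stein inequality gives
$$\operatorname{var}\Sigma\le CT\cdot T^{-3/2}+o(1)\to0.$$

For the mean, let $d^{(t)}$ be computed from the path in which $\omega_t$ has been replaced. The pair $(V_{t-1},d^{(t)})$ is independent of $\omega_t$, and $\int s(u,v)p(u,v)\,dv=0$. Therefore
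$$E\,s(V_{t-1},V_t)\,d^{(t)}(V_{t-1})=0.$$
On an overwhelming event, $d^{(t)}(V_{t-1})=d(V_{t-1})$ unless one of the next $\log^2T$ states of either path falls within $4b$ of $V_{t-1}$. By (4.2), this has probability at most $Cb^{1-\gamma}\log^2T$.  Hence
$$|E\Sigma|\le CT^{1+\gamma}b^{2-\gamma}\log^2T+o(1)\to0.$$
This proves (4.19).

**(viii) Conclusion.** By (4.1), (4.16), (4.5), (4.17) and (4.19),

$$\frac{\pi_T(y)}{|\det\Psi'(y)|}=\frac{e^\Lambda}{Z_T\,|\det(\mathrm{Id}-A)|}\to1\quad\text{in probability.}$$

Let $\Omega_T$ be the set of regular $y$ for which this ratio is at most $1+\epsilon_T$, where $\epsilon_T\to0$ so slowly that $P(y\in\Omega_T)\to1$. By (v) and the change of variables formula for injective, locally Lipschitz maps,

$$P(y\in\Omega_T,\ \Psi(y)\in E)\le(1+\epsilon_T)\operatorname{Leb}(E)$$

for every Borel set $E\subset(0,1)^T$. The total variation distance between the law of $\Psi(y)$ and the uniform law is thus at most $\epsilon_T+P(y\notin\Omega_T)$. A maximal coupling provides a uniform vector $\eta$ with $P(\eta=\Psi(y))\to1$.

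On $\Omega_T$, (4.8) gives
$$|\Psi(y)_i-\Gamma(x_i,y_i)|\le CT^{-1+6\gamma}\le T^{-1+\delta}.$$
Together with the last statement of (ii), this proves the theorem. □

### Proof of Proposition 2.1

The defining system is a contraction in the maximum norm, so it has a unique solution.

There are almost surely no ties. Indeed, the fixed point of a composition of maps $g(\cdot,\varepsilon_t)$ with distinct indices has an atomless law, since the composition maps any given $x$ to itself with probability zero. A tie, whether within one cycle or between two, would make the fixed points of two compositions with disjoint index sets equal. These are independent.

Fix values of the innovations for which no $\tau$ produces a tie. Let $\sigma=\sigma(\tau)$ be the permutation for which $x_i=X^\circ_{\sigma(i)}$ is increasing in $i$. Then

$$x=\operatorname{sort}\big(g(x_1,\varepsilon_{\sigma(1)}),\dots,g(x_T,\varepsilon_{\sigma(T)})\big).$$

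Sorting is 1-Lipschitz in the maximum norm, so the right-hand side is a contraction in $x$. Hence $\sigma$ determines $x$, then $X^\circ$, and then $\tau$. The map $\tau\mapsto\sigma$ is thus injective, and therefore a bijection of the symmetric group. It follows that $\sigma$ is uniform and independent of the innovations. So $(\varepsilon_{\sigma(i)})$ is i.i.d. □

### Proof of Theorem 2.2

Cut $\{1,\dots,T\}$ into consecutive blocks whose lengths are the cycle lengths of an independent uniform permutation. Let $\tau$ be the cyclic shift within each block, and let $\eta$ list the innovations in increasing order of $X^\circ_t$. By exchangeability, the law of $\eta$ given $\tau$ depends only on the cycle type of $\tau$. So $\eta$ is i.i.d. by Proposition 2.1.

We may assume $1-\rho\ge1/T$, since otherwise the bound is trivial. All $|X_t|$ and $|X_t^\circ|$ are at most
$$R=|X_0|+(1-\rho)^{-1}\max_t|g(0,\varepsilon_t)|.$$
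Each of the following events has probability at least $1-CT^{-\lambda}$:

- $R\le2T^{\lambda+2}$, by Markov's inequality.
- $|X_s-X_t|>T^{-\lambda-2}$ for all $0\le s<t<T$, by the density bound.
- There are at most $C\log T$ blocks, since $E2^{n(\tau)}=T+1$.

If $t$ lies $j$ steps after the beginning of its block, then $|X_t^\circ-X_{t-1}|\le2R\rho^j$. On the above events, this is less than $T^{-\lambda-2}/2$ for $j\ge C\log T/(1-\rho)$. All such indices $t$ have the same relative order under $X^\circ_t$ as under $X_{t-1}$. Deleting the others proves the assertion. □

### Proof of Corollary 3.1

Suppose that two sequences agree after $N$ deletions from each. Once common entries are cancelled, the difference of their $j$th partial sums consists of at most $N$ entries of one sequence, minus equally many of the other. Part (ii) follows from this and summation by parts.

For (i), apply Theorem 2.1 with $\delta/2$ in place of $\delta$, and put $r=T^{-1+\delta/2}$. With probability tending to one, every interval of length $2r$ contains at most $CT^{\delta/2}$ of the $\eta_i$. The intervals joining matched entries then cover no point more than $CT^{\delta/2}$ times. So the absolute differences of $f$ over all matched entries add up to at most $CT^{\delta/2}TV(f)$. The unmatched entries of any partial sum contribute at most $C\log T\cdot TV(f)$. Summation by parts gives the first bound.

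In the sum defining $Q_k$, one deletion removes or creates at most $3k$ terms. Moving one entry by $r$ changes the sum by at most $kr$. The total change is $O(k\log T+kT^{\delta/2})$, which gives the second bound. □

### Proof of Theorem 3.1

Let $e_1,\dots,e_T$ be i.i.d. copies of $\varepsilon_1$, and use them as innovations in the order of an independent uniform permutation $\tau$. Condition on $X_0$ and $e$. Almost surely, no $\tau$ produces a tie. Each $\tau$ determines the sorted order $\sigma$ of the $e_l$, and the index $j$ of the innovation used last. We show that $(\sigma,j)$ determines $\tau$.

Suppose that two paths give the same $(\sigma,j)$, and relabel so that $\sigma$ is the identity. Let $x$ and $x'$ be their ordered designs. Put $y_l=g(x_l,e_l)$ for $l\ne j$, and $y_j=X_0$. Define $y'$ likewise. Then $x=\operatorname{sort}(y)$ and $x'=\operatorname{sort}(y')$.

Assume that $D=\max_i|x_i-x_i'|>0$. Among the indices attaining $D$, let $i$ be the one visited first by the first path. Suppose that $x_i'=x_i+D$; the other sign is treated by reflection.

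There are $i$ indices $l$ with $y_l\le x_i$, and only $i-1$ with $y_l'<x_i'$. So some $l$ satisfies $y_l\le x_i$ and $y_l'\ge x_i+D$. We have $l\ne j$, because $y_j=y_j'$. Since $|y_l-y_l'|\le|x_l-x_l'|\le D$, it follows that $y_l=x_i$ and $|x_l-x_l'|=D$. But then $x_l$ is the state preceding $x_i$ on the first path, which contradicts the choice of $i$.

Thus $x=x'$. Both paths start at $X_0$ and use $e_l$ at the state $x_l$, so they coincide. Each $\sigma$ therefore arises from at most $T$ permutations $\tau$, and

$$P(\varepsilon_{[\cdot]}\in B)\le\frac T{T!}\sum_\sigma P\big((e_{\sigma(1)},\dots,e_{\sigma(T)})\in B\big)=T\,P(e\in B).\qquad\square$$

### Proof of Theorem 3.2

Put $J_t=1(X_{t-1}\in I)$ and $u_t=F_I(X_{t-1})$. Let $\hat u_t=N_I^{-1}\sum_rJ_r1(u_r\le u_t)$, and define

$$\log L=\sum_tJ_t\{\ell(u_t,X_t)-\ell(\hat u_t,X_t)\}.$$

We first prove that, for all $n\ge1$ and $K>0$,

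$$P(N_I=n,\ Y\in B_n,\ L\le K)\le nK\,P_n(B_n).\tag{4.21}$$

Draw $X_0$ and, independently, $(Y_1',\dots,Y_n')\sim P_n$. From each of the points $X_0,Y_1',\dots,Y_n'$, run an independent copy of the chain. Let $R_0,\dots,R_n$ be the points at which these copies first lie in $I$, with time zero allowed.

For a permutation $\sigma$ of $\{1,\dots,n\}$, concatenate the pieces in the order $0,\sigma(1),\dots,\sigma(n)$. Each piece but the last is stopped when it reaches $I$. Call the law of the resulting process $Q_\sigma$. It evolves like the original chain, except that its $k$th transition from $I$ has density $p_X(z_{\sigma(k),n},\cdot)$, for $k\le n$.

Let $E_\sigma$ be the event that $N_I=n$ and that the $k$th visit to $I$ has rank $\sigma(k)$ for every $k$. On $E_\sigma$, the likelihood ratio $dP/dQ_\sigma$ up to time $T$ equals $L$, and the sorted responses of the concatenated process are $Y'$. The left-hand side of (4.21) is therefore at most

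$$K\,E\big[1(Y'\in B_n)\,\#\{\sigma:\text{the concatenation in order }\sigma\text{ lies in }E_\sigma\}\big].$$

If $\sigma(n)=j$, the visited points are the $R_i$ with $i\ne j$. Then $\sigma(1)$ must be the rank of $R_0$ among them, and $\sigma(k+1)$ must be the rank of $R_{\sigma(k)}$. So at most $n$ permutations are counted, and (4.21) follows.

Next we show that $\log L=O_P(1)$. We have $N_I/T\to P(X_0\in I)>0$ in probability. By the empirical central limit theorem for absolutely regular sequences [Doukhan, Massart and Rio (1995)], $\max_tJ_t|\hat u_t-u_t|=O_P(T^{-1/2})$. Taylor's formula gives

$$\log L=-\frac1{N_I}\sum_{t,r}h(\xi_t,\xi_r)+O_P(1),$$

where $\xi_t=(X_{t-1},X_t)$ and
$$h(\xi_t,\xi_r)=J_tJ_r\,\partial_u\ell(u_t,X_t)\{1(u_r\le u_t)-u_t\}.$$
The kernel $h$ integrates to zero in each argument under the law of $\xi_1$.

We bound the second moment of the double sum as in Yoshihara (1976). Order the four indices of a term, and let $k$ be the larger of the first and the last gap. By Berbee's coupling, the corresponding extreme variable can be replaced by an independent copy, except on an event of probability $O(e^{-\nu k})$. After this replacement the term has mean zero. By the fourth moment in (A4), its original mean is $O(e^{-\nu k/2})$. There are $O(T^2(k+1))$ terms with a given $k$. So the second moment is $O(T^2)$, and $\log L=O_P(1)$.

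With $a=P(X_0\in I)/2$, (4.21) now yields

$$P(Y\in B_{N_I})\le P(N_I<aT)+P(L>K)+K\sum_{aT\le n\le T}nP_n(B_n).$$

Let first $T$ and then $K$ tend to infinity. □
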